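# Differentially Private Counts from Channel Noise: Universal Optimality of the Unary Code over Binary-Input Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a count that is encoded deterministically and sent over a noisy channel, whose noise is its only protection against a receiver that sees the channel output. How accurate can such a release be? For binary-input memoryless channels without feedback, we prove that every code is dominated, for all priors and all monotone losses at once, by a unary code with the same privacy guarantees. On symmetric binary-input channels and for bounded losses, this optimum is approached at every rate below capacity. We then allow any channel with $q$ inputs, and take the count to be uniform on a large range. Without feedback, the least mean absolute error under $\epsilon$-differential privacy is $(4\ln 2+o(1))/((q-1)\epsilon^2)$ as $\epsilon\to0$ with $q$ fixed. For all $q\ge2$ and $\epsilon\le1$ it has order $1/\epsilon+1/(q\epsilon^2)$, with or without feedback. In this model, matching the $O(1/\epsilon)$ error of injected noise therefore takes $\Omega(1/\epsilon)$ input letters.

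**Index Terms.** Differential privacy, privacy for free, counting queries, universal optimality, unary code, robust Gray codes, feedback.

## I. Introduction

Differential privacy (DP) limits what a released statistic reveals about any one individual [1]. For a counting query, the best way of adding noise is known. Ghosh, Roughgarden and Sundararajan showed that the geometric mechanism is *universally optimal*: among $\epsilon$-DP mechanisms, it is best for every prior and every monotone loss [2]. Its mean absolute error is about $1/\epsilon$ for small $\epsilon$. The optimal worst-case error probability under approximate DP is derived in [3].

When the statistic has to cross a noisy channel, the channel may supply the randomness instead. This idea, known as *privacy for free*, has been pursued in wireless learning [4] and in modulation design [5]. Rassouli and Varasteh applied it to counts sent over a binary symmetric channel (BSC), and found the arrangement of Hamming codewords with the least privacy loss [6]. Their work fixes the code and optimizes its labeling. Two larger questions remain: which code is best, and can any code make channel noise as useful as designed noise?

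The closest earlier results are constructions. Aumüller, Lebeda and Pagh flip the bits of a unary encoding [7]. They note that this alone does not give error $O(1/\epsilon)$, and they reach that error by randomized rounding at the encoder. Lolck and Pagh asked what deterministic encodings can achieve over a BSC and introduced robust Gray codes [8]. The rate of these codes was raised in [9] and brought to capacity in [10], [11]. These works bound the estimation error from above, with tails of the form $e^{-\Omega(t)}$ plus a vanishing term. They do not identify the optimal error.

The present analysis rests on an operation that we call *unfolding*. A code position whose value changes several times as the count increases is replaced by several positions, each of which changes once. No pair of neighboring counts becomes easier to distinguish. We show that on a binary-input channel, no receiver with a monotone loss becomes worse off. Unfolding every position produces a unary code.

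The contributions are as follows. All of them concern deterministic encoders, with privacy required at the channel output.

First, we prove that unary codes are universally optimal over binary-input memoryless channels without feedback (Theorem 1). This is the counterpart of [2] for channel noise, and it holds for every range and block length. It implies that, on a large range, the best probability of recovering the count over any such channel is $1-e^{-\epsilon}$ times that of the geometric mechanism (Corollary 1).

Second, on symmetric binary-input channels and for bounded losses, we approach this optimum at every rate below capacity (Theorem 2).

Third, for every finite input alphabet, we determine the least mean absolute error for a uniform count on a large range (Theorem 3). We obtain the leading constant as $\epsilon\to0$ without feedback, and the order for $\epsilon\le1$ with feedback. For a BSC without feedback, a lower bound of order $1/\epsilon^2$ already follows by comparing two codewords. The new points are the constant, the arbitrary channel, and feedback.

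## II. Preliminaries

### A. Differential Privacy

The count $i$ lies in $\mathcal M\triangleq[0:m]$, and changing one record changes it by at most one. A *mechanism* is a family $P=(P_i)_{i\in\mathcal M}$ of distributions on a standard Borel space. It is $\epsilon$-DP if $P_i(S)\le e^\epsilon P_{i'}(S)$ for all events $S$ whenever $|i-i'|=1$.

A *garbling* of $P$ is obtained by passing its output through a random map that does not depend on $i$. Two mechanisms are *equivalent* if each is a garbling of the other. The product $P\otimes Q$ releases independent outputs of $P$ and $Q$. A binary-input channel is a pair of distributions, and the same terms apply to it.

We call $E_t\triangleq(P_{t-1},P_t)$, $t\in[1:m]$, the *neighbor channels* of $P$. Pure, approximate and Rényi DP depend only on these channels, up to equivalence. In particular, $P$ is $\epsilon$-DP if and only if every $E_t$ is a garbling of $\mathrm{BSC}(p_\epsilon)$, where $p_\epsilon\triangleq1/(1+e^\epsilon)$ [12].

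### B. Transmission Schemes and Unary Codes

For a channel $W$ and a map $b$ from $\mathcal M$ to its inputs, let $W\circ b$ be the mechanism $i\mapsto W(\cdot|b(i))$. A *$q$-ary scheme* is a mechanism
$$P=\bigotimes_{k=1}^n W_k\circ x_k, \tag{1}$$
where each channel $W_k$ has at most $q$ inputs and an arbitrary output space. The codeword of $i$ is $(x_1(i),\dots,x_n(i))$. In a scheme *with feedback*, both $W_k$ and $x_k$ may depend on the first $k-1$ outputs, and the mechanism releases all $n$ outputs. Schemes have no feedback unless we say otherwise.

For binary-input channels $E_1,\dots,E_m$, the *unary mechanism* $U(E_1,\dots,E_m)$ sends the bit $\mathbb 1\{i\ge t\}$ over $E_t$, independently for each $t$. Its $t$-th neighbor channel is equivalent to $E_t$. We write $U(E)$ when all the channels equal $E$. Thus $U(W^{\otimes d})$ sends the word $1^{di}0^{d(m-i)}$ over $W$.

A binary-input channel is *symmetric* if some involution of its output space exchanges its two output distributions. Examples are the BSC and antipodal signaling in Gaussian noise.

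### C. Utility

The receiver chooses an estimate $j$ from a finite set of real numbers. As in [2], a loss $\ell(i,j)\ge0$ is *monotone* if, for each $i$, it is a nondecreasing function of $|i-j|$. Let $P_i$ have density $f_i$ with respect to a measure $\mu$. For prior weights $\mathbf a=(a_i)\ge0$, not necessarily normalized, the least expected loss is
$$r(\mathbf a,P)\triangleq\int\min_j\sum_i a_if_i(y)\,\ell(i,j)\,\mu(dy).$$
We write $P\preceq Q$ if $r(\mathbf a,P)\ge r(\mathbf a,Q)$ for all weights and all monotone losses. This holds, for instance, when $P$ is a garbling of $Q$.

If $Q$ has densities $h_i$ with respect to $\mu'$, then
$$r(\mathbf a,P\otimes Q)=\int r\big((a_ih_i(z))_i,\,P\big)\,\mu'(dz). \tag{2}$$
Hence $P\preceq P'$ implies $P\otimes Q\preceq P'\otimes Q$.

**Remark 1.** We require privacy of the channel output, as in [8], so the receiver need not be trusted. In [6], privacy is measured after a prescribed decoder. This is a weaker requirement, and our lower bounds are not claimed for it. For the arrangement in [6], the two measures nearly agree. With $\lambda\triangleq\ln\frac{1-p}{p}$, its loss over $\mathrm{BSC}(p)$ is $3\lambda$ at the channel output and $3\lambda-O(1/n)$ after decoding.

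## III. Main Results

We begin with binary inputs. For $b:\mathcal M\to\{0,1\}$, let $T(b)\triangleq\{t:b(t-1)\ne b(t)\}$. For $t\in T(b)$, define
$$b^t(i)\triangleq\begin{cases}b(t-1),& i<t,\\ b(t),& i\ge t.\end{cases}$$
This pattern keeps the change at $t$ and discards all others. Two lemmas are required.

**Lemma 1.** Every binary-input channel is equivalent to one of the following form. A real state $\theta$ is drawn independently of the input and is released together with the output of a channel $W^\theta$. Each $W^\theta$ has at most two outputs, and $W^\theta$ is a garbling of $W^{\theta'}$ whenever $\theta\le\theta'$.

*Proof.* See Appendix A. ∎

**Lemma 2.** If the binary-input channel $W$ has at most two outputs and $b$ is not constant, then for all weights and monotone losses,
$$r(\mathbf a,W\circ b)\ge\min_{t\in T(b)}r(\mathbf a,W\circ b^t).$$

*Proof.* See Appendix B. ∎

**Theorem 1.** Let $P$ be any binary scheme without feedback, and let $E_1,\dots,E_m$ be its neighbor channels. Then
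$$P\preceq U(E_1,\dots,E_m).$$
The two mechanisms have equivalent neighbor channels, and hence the same pure, approximate and Rényi DP guarantees.

*Proof.* The argument has three steps:

1. Unfolding a single channel use does not increase the expected loss.
2. The same holds when all uses are unfolded.
3. The result is equivalent to the unary mechanism.

For Step 1, we show that for every binary-input channel $W$ and every pattern $b$,
$$W\circ b\preceq\bigotimes_{t\in T(b)}W\circ b^t. \tag{3}$$
If $b$ is constant, neither side carries information. Otherwise, put $W$ in the form of Lemma 1, and fix the weights and the loss. Each function $r_t(\theta)\triangleq r(\mathbf a,W^\theta\circ b^t)$ is nonincreasing in $\theta$. Let $\theta_t$, $t\in T(b)$, be independent copies of $\theta$. Then
$$r(\mathbf a,W\circ b)\ \ge\ \mathbb E\min_t r_t(\theta)\ \ge\ \mathbb E\min_t r_t(\theta_t)\ \ge\ r\Big(\mathbf a,\bigotimes_t W\circ b^t\Big).$$

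The first inequality is Lemma 2, applied for each value of the state. For the second, fix $c\ge0$. The events $\{r_t(\theta)>c\}$ are nested, so
$$\Pr\{\min_t r_t(\theta)>c\}=\min_t\Pr\{r_t(\theta)>c\}\ge\prod_t\Pr\{r_t(\theta_t)>c\}.$$
Integrating over $c$ gives the inequality. For the third, the receiver may look at all the states, choose the $t$ minimizing $r_t(\theta_t)$, and use only that output. This proves (3).

For Step 2, apply (3) to one factor of (1) at a time, using (2). This gives
$$P\preceq\bigotimes_{k=1}^n\ \bigotimes_{t\in T(x_k)}W_k\circ x_k^t.$$

For Step 3, collect the factors with the same $t$. They depend on $i$ only through $\mathbb 1\{i\ge t\}$. They send the codeword of $t-1$ or that of $t$, restricted to the positions where the two differ. The omitted positions have the same output law under both counts. This group of factors is therefore equivalent to sending $\mathbb 1\{i\ge t\}$ over $E_t$. ∎

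The theorem solves the design problem both when the channel may be chosen and when it is a given symmetric channel.

**Corollary 1.** Consider binary schemes of any length, without feedback. Let $\gamma$ denote the limit, as $m\to\infty$, of the best probability of recovering the count exactly. The values below hold both for a uniform count and for the worst-case count.

(a) Among $\epsilon$-DP schemes over all binary-input channels, $U(\mathrm{BSC}(p_\epsilon))$ is optimal for every prior and monotone loss, and
$$\gamma=\frac{(1-e^{-\epsilon})^2}{1+e^{-\epsilon}}. \tag{4}$$

(b) Over a given symmetric channel $W$, the code $U(W^{\otimes d})$ is optimal in the same sense among codes whose consecutive codewords differ in at most $d$ positions.

(c) Over $\mathrm{BSC}(p)$ with $0<p<\frac12$, the $\epsilon$-DP codes are those in (b) with $d=\lfloor\epsilon/\lambda\rfloor$. If $d\ge1$, then
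$$\gamma=\exp\Big(-2\sum_{k\ge1}\frac{\beta_{kd}}{k}\Big), \tag{5}$$
where $\beta_N$ is the error probability of the length-$N$ repetition code with fair tie-breaking.

*Proof.* Each neighbor channel is a garbling of $\mathrm{BSC}(p_\epsilon)$ in (a), and of $W^{\otimes d}$ in (b). Theorem 1 then gives optimality. On the BSC, two codewords at distance $d$ have maximal log-likelihood ratio $d\lambda$, which gives the first claim in (c).

To compute $\gamma$, decode the unary code to the smallest count of maximum likelihood. Let $S_k$ be the sum of the first $kd$ terms of a sequence of independent signs, each positive with probability $1-p$. Let $(S'_k)$ be an independent copy. Under count $i$, the log-likelihood of $i$ exceeds that of $i-k$ by $\lambda S_k$, and that of $i+k$ by $\lambda S'_k$. Decoding succeeds exactly when $S_k>0$ for $1\le k\le i$ and $S'_k\ge0$ for $1\le k\le m-i$.

For every $i$, the success probability is thus at least
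$$\Pr\{S_k>0\ \forall k\ge1\}\,\Pr\{S_k\ge0\ \forall k\ge1\},$$
and its average over $i$ tends to this product. Maximum likelihood is optimal for the uniform prior, and the worst case cannot exceed the average. So the product equals $\gamma$ under both criteria.

By Sparre Andersen's formula [13, Sec. XII.7], the two factors are $\exp(-\sum_k\Pr\{S_k\le0\}/k)$ and $\exp(-\sum_k\Pr\{S_k<0\}/k)$. This gives (5). For $d=1$ and $p=p_\epsilon$, the gambler's ruin formula evaluates them as $(1-p_\epsilon)(1-e^{-\epsilon})$ and $1-e^{-\epsilon}$. This gives (4). ∎

With injected noise, the corresponding optimum is $(1-e^{-\epsilon})/(1+e^{-\epsilon})$ [2], [3]. Relying on a binary-input channel therefore costs exactly the factor $1-e^{-\epsilon}$. The Hamming arrangement of [6] falls under (c) with $d=3$.

The unary code has length $dm$, so its rate tends to zero. The next result shows that a code of nearly the Shannon length can imitate it.

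**Theorem 2.** Let $W$ be a symmetric binary-input channel with capacity $C>0$ bits. Fix $d\ge1$ and $0<R<C$. For all large $n$, there is a code of length $n$ with $m\ge2^{nR}$ such that:

- consecutive codewords differ in at most $d$ positions;
- some garbling of its output is within total variation distance $o(1)$ of $U(W^{\otimes d})$, uniformly in the count.

Consequently, its expected loss is within $o(1)$ of the optimum in Corollary 1(b), uniformly over all prior distributions and all monotone losses with values in $[0,1]$.

*Proof.* The steps are:

1. Build a path through the codewords of a random linear code.
2. Show that the position on the path can be estimated to within $\sqrt n$.
3. Use this estimate to simulate the unary output.

Step 1 uses the Gray ordering and interpolation of [8]–[11]. Fix $R'\in(R,C)$ and let $K=\lceil nR'\rceil$. Let $\mathbf u_0,\dots,\mathbf u_{2^K-1}$ be a Gray ordering of $\mathbb F_2^K$, and let $\mathbf G$ be a uniformly random binary $K\times n$ matrix. Write each *time* $\tau\in[0:(2^K-1)n]$ as $\tau=an+k$ with $0\le k<n$. Let $\mathbf c(\tau)$ agree with $\mathbf u_{a+1}\mathbf G$ in its first $k$ positions and with $\mathbf u_a\mathbf G$ in the rest. The step from $\tau-1$ to $\tau$ can change only the position congruent to $\tau$ modulo $n$.

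For Step 2, entry $l$ of $\mathbf c(\tau)+\mathbf c(\tau')$ has the form $\boldsymbol\delta_l\mathbf G_l$. Here $\mathbf G_l$ is column $l$, and $\boldsymbol\delta_l$ is the sum of the two Gray vectors used in that position. Exactly $\min\{|\tau-\tau'|,n\}$ of the $\boldsymbol\delta_l$ are nonzero, and the corresponding entries are independent fair bits.

The pattern $(\boldsymbol\delta_l)_l$ is determined by $\mathbf u_a+\mathbf u_{a'}$, by $k$ and $k'$, and by the Gray steps that follow $a$ and $a'$. There are thus at most $2^K(Kn)^2$ patterns. At most $(K+1)(Kn)^2$ of them arise with $|\tau-\tau'|<n$, since then $|a-a'|\le1$.

Let $\Lambda_l$ be the log-likelihood ratio of output $l$ in favor of the transmitted bit. By symmetry, the $\Lambda_l$ are i.i.d., with a law that does not depend on the transmitted word. Let $\eta(\mathbf G)$ be the probability that
$$\sum_{l:\ \boldsymbol\delta_l\mathbf G_l=1}\Lambda_l\le0 \tag{6}$$
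for some pattern arising from two times at distance at least $\sqrt n$. Whichever $\mathbf c(\tau)$ is sent, a maximum likelihood estimate $\hat\tau$ satisfies $\Pr\{|\hat\tau-\tau|\ge\sqrt n\}\le\eta(\mathbf G)$.

Fix a pattern and condition on the $\Lambda_l$. For any $s>0$, Markov's inequality bounds the probability of (6) over $\mathbf G$ by
$$\prod_{l:\boldsymbol\delta_l\ne0}\frac{1+e^{-s\Lambda_l}}2.$$
Take $s=\frac12$ when $|\tau-\tau'|<n$, and $s=1$ otherwise. With $\imath_l\triangleq1-\log_2(1+e^{-\Lambda_l})$, we obtain
$$\mathbb E\,\eta(\mathbf G)\le(K+1)(Kn)^2\Big(\frac{1+\mathbb Ee^{-\Lambda_1/2}}2\Big)^{\sqrt n}+\mathbb E\min\big\{1,(Kn)^2\,2^{K-\sum_l\imath_l}\big\}.$$
The first term tends to zero because $C>0$ implies $\mathbb Ee^{-\Lambda_1/2}<1$. The second tends to zero by the law of large numbers, since $\mathbb E\,\imath_l=C>R'$. We can therefore fix matrices $\mathbf G$ with no zero row and with $\eta(\mathbf G)\to0$.

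For Step 3, let $\tau_1<\dots<\tau_N$ be the times at which $\mathbf c$ changes, and let $\tau_0=0$. Since no row is zero, $N\ge2^K-1$. Set $m=\lfloor N/d\rfloor$ and encode $i$ as $\mathbf c(\tau_{di})$. The claims on size and distance follow.

The unary output to be simulated consists of independent variables
$$Z_v\sim W\big(\cdot\,\big|\,\mathbb 1\{\tau_{di}\ge\tau_v\}\big),\qquad v\in[1:dm].$$
The receiver proceeds as follows.

> **Algorithm 1: Simulating the unary output**
>
> 1. Compute $\hat\tau$.
> 2. Partition the integers into intervals of $n$ consecutive times, with an independent uniform offset. Let $[s:s+n-1]$ be the interval containing $\hat\tau$.
> 3. If $\tau_v\le s$, draw $Z_v$ afresh from $W(\cdot|1)$. If $\tau_v\ge s+n$, draw it afresh from $W(\cdot|0)$.
> 4. Otherwise, let $Z_v$ be the received symbol in the position that changes at time $\tau_v$. Apply the involution of $W$ if that change is from 1 to 0.

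Suppose the interval containing the true time $\tau_{di}$ were used in line 2. Within it, each position changes at most once. Line 4 would then use distinct positions, each carrying the required bit, and the simulation would be exact. The two intervals differ with probability at most $\eta(\mathbf G)+1/\sqrt n$, which bounds the total variation distance. ∎

Theorem 2 is an existence result, and we make no claim about decoding complexity.

We now turn to larger alphabets and feedback. Let the count be uniform on $\mathcal M$, and let the loss be $|i-j|$ with $j\in\mathcal M$. This loss is the number of thresholds $t$ that separate $i$ from $j$. A posterior median decides all thresholds optimally at once, so the least mean absolute error of a mechanism is
$$\frac1{m+1}\sum_{t=1}^m\int\min\Big\{\sum_{i<t}f_i,\ \sum_{i\ge t}f_i\Big\}\,d\mu. \tag{7}$$
Take the infimum of (7) over all $\epsilon$-DP $q$-ary schemes, of any length and over any channels. Let $\Delta_q(\epsilon)$ be its upper limit as $m\to\infty$. Define $\Delta_q^{\mathrm{fb}}(\epsilon)$ in the same way for schemes with feedback.

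Three further lemmas are used. For a standard Brownian motion $B$, let $I_H\triangleq\int_0^He^{B_u-u/2}du$, and let $I'_H$ be an independent copy.

**Lemma 3.** For $U(\mathrm{BSC}(p_\epsilon))$, the quantity (7) has a limit $\Delta(\epsilon)$ as $m\to\infty$. The function $\epsilon^2\Delta(\epsilon)$ is bounded on $(0,1]$, and
$$\lim_{\epsilon\to0}\epsilon^2\Delta(\epsilon)=\mathbb E\min\{I_\infty,I'_\infty\}=4\ln2.$$

*Proof.* See Appendix C. ∎

The next lemma is an approximate form of unfolding for $q$ inputs. Restrict the count to $[0:2s-1]$ and fix $\rho\ge1$. For positive weights, let $A_-=\sum_{i<s}a_i$ and $A_+=\sum_{i\ge s}a_i$. For mechanisms whose distributions are mutually absolutely continuous, define
$$\Psi(\mathbf a)\triangleq(A_-^{-\rho}+A_+^{-\rho})^{-1/\rho},\qquad J(\mathbf a,P)\triangleq\int\Psi\big((a_if_i(y))_i\big)\,\mu(dy),$$
where we may take $\mu=P_0$. The function $\Psi$ is concave and homogeneous of degree one, so garbling cannot decrease $J$. The product formula (2) also holds for $J$, and
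$$2^{-1/\rho}\min\{A_-,A_+\}\le\Psi(\mathbf a)\le\min\{A_-,A_+\}. \tag{8}$$
Let $\mathcal G_\sigma$ be the binary-input channel $(\mathcal N(0,1),\mathcal N(\sigma,1))$.

**Lemma 4.** There is a constant $C_1$, depending only on $q$ and $\rho$, with the following property. Let $W$ have at most $q$ inputs. Suppose that, for each $t\in[1:2s-1]$, the log-likelihood ratio between $W(\cdot|b(t))$ and $W(\cdot|b(t-1))$ lies in an interval of length $2\epsilon_t$, where $\epsilon_t\le1$. Then, with $\sigma_t=\sqrt{q-1}\,\epsilon_t$,
$$J(\mathbf a,W\circ b)\ge J\big(\mathbf a,U(\mathcal G_{\sigma_1},\dots,\mathcal G_{\sigma_{2s-1}})\big)-C_1\sum_ia_i\sum_t\epsilon_t^3.$$

*Proof.* See Appendix D. ∎

**Lemma 5.** Let $P$ be an $\epsilon$-DP $q$-ary scheme with feedback, where $q\ge2$ and $(q-1)\epsilon\le\frac1{20}$. If $1\le s\le1/(16(q-1)\epsilon^2)$ and $i+s\le m$, then the relative entropy, in nats, satisfies
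$$D(P_i\|P_{i+s})\le8(q-1)\epsilon^2s.$$

*Proof.* See Appendix E. ∎

**Theorem 3.** (a) For every fixed $q\ge2$, as $\epsilon\to0$,
$$\Delta_q(\epsilon)=\frac{4\ln2+o(1)}{(q-1)\,\epsilon^2}.$$

(b) There are absolute constants $c_1,c_2>0$ such that, for all $q\ge2$ and $0<\epsilon\le1$,
$$c_1\Big(\frac1\epsilon+\frac1{q\epsilon^2}\Big)\le\Delta_q^{\mathrm{fb}}(\epsilon)\le\Delta_q(\epsilon)\le c_2\Big(\frac1\epsilon+\frac1{q\epsilon^2}\Big).$$

*Proof.* We establish, in order:

1. both upper bounds, using a multilevel unary code;
2. the lower bound in (a), by replacing each channel use with Gaussian ones;
3. the lower bound in (b), by comparing two counts.

For Step 1, choose $g\in[1:q-1]$ with $g\epsilon\le1$. Use the channel with inputs $[0:g]$ and
$$W(1|x)=\frac{1+\epsilon x}{2+g\epsilon},\qquad W(0|x)=\frac{1+\epsilon(g-x)}{2+g\epsilon}.$$
Let $x_k(i)=\min\{g,\max\{0,i-(k-1)g\}\}$ for $k\in[1:\lfloor m/g\rfloor]$. Increasing the count by one moves at most one input, by one level. Output probabilities then change by a factor of at most $1+\epsilon$, so the scheme is $\epsilon$-DP.

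On multiples of $g$, this scheme is $U(\mathrm{BSC}(p_{\epsilon'}))$ with $\epsilon'=\ln(1+g\epsilon)$. Also, $P_i\le(1+g\epsilon)P_{g\lfloor i/g\rfloor}$ as measures. Multiplying the optimal unary estimate by $g$ therefore gives
$$\Delta_q(\epsilon)\le g+g(1+g\epsilon)\,\Delta(\epsilon').$$
With $g=q-1$, Lemma 3 yields the upper bound in (a). For (b), take $g=\min\{q-1,\lfloor1/\epsilon\rfloor\}$. Since $\epsilon'\ge g\epsilon\ln2$, the right side is $O(1/(g\epsilon^2))$. This suffices because $g\ge\frac12\min\{q,1/\epsilon\}$.

Step 2 follows Lindeberg's replacement method. Fix $H>0$ and $\rho\ge1$, and put $\eta=(q-1)\epsilon^2$ and $s=\lfloor H/\eta\rfloor$. Take any $\epsilon$-DP scheme (1) and any term of (7) with at least $s$ counts on each side of its threshold. The term can only decrease if we keep just the nearest $s$ counts on each side. Relabel these as $[0:2s-1]$. By (8), the term is at least $J(\mathbf 1,P)$.

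Let $2\epsilon_{k,t}$ be the essential supremum minus the essential infimum of the log-likelihood ratio between counts $t$ and $t-1$ in use $k$. These ratios are independent over $k$, and their sum lies in $[-\epsilon,\epsilon]$. Hence
$$\sum_k\epsilon_{k,t}\le\epsilon\quad\text{for every }t. \tag{9}$$

Apply Lemma 4 to one use at a time, through the product formula. At each replacement the total weight integrates to $2s$. By (9), the accumulated error is at most
$$2sC_1\sum_{k,t}\epsilon_{k,t}^3\le4C_1s^2\epsilon^3.$$

After all replacements, the Gaussian channels at threshold $t$ are together equivalent to $\mathcal G_\sigma$ with $\sigma^2=(q-1)\sum_k\epsilon_{k,t}^2\le\eta$. This is a garbling of $\mathcal G_{\sqrt\eta}$. Thus
$$J(\mathbf 1,P)\ge J\big(\mathbf 1,U(\mathcal G_{\sqrt\eta})\big)-4C_1s^2\epsilon^3.$$

Use (8), and take likelihood ratios with respect to count $s-1$. With independent Brownian motions $B$ and $B'$, we get
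$$\eta J(\mathbf 1,P)\ge2^{-1/\rho}\,\mathbb E\min\Big\{\eta\sum_{k=0}^{s-1}e^{B_{\eta k}-\eta k/2},\ \eta\sum_{k=1}^{s}e^{B'_{\eta k}-\eta k/2}\Big\}-4C_1H^2\epsilon.$$
The right side does not depend on the scheme, and the bound covers all but at most $2s$ terms of (7). It is therefore a lower bound on $\eta\Delta_q(\epsilon)$.

As $\epsilon\to0$, the two Riemann sums converge almost surely. Fatou's lemma gives
$$\liminf_{\epsilon\to0}\eta\Delta_q(\epsilon)\ge2^{-1/\rho}\,\mathbb E\min\{I_H,I'_H\}.$$
Letting $H,\rho\to\infty$ and using Lemma 3 proves (a).

For Step 3, note that $|j-i|+|j-i-s|\ge s$. The mean errors at counts $i$ and $i+s$ therefore sum to at least $s(1-\mathrm{TV}(P_i,P_{i+s}))$. Averaging over $i$ shows that if these distances are at most $\kappa$ for every scheme, then $\Delta_q^{\mathrm{fb}}(\epsilon)\ge s(1-\kappa)/2$.

If $(q-1)\epsilon\le\frac1{20}$, take $s=\lfloor1/(16(q-1)\epsilon^2)\rfloor\ge1$. Lemma 5 and Pinsker's inequality allow $\kappa=\frac12$. This suffices because $1/\epsilon\le1/(q\epsilon^2)$ in this case.

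Otherwise, take $s=\lfloor1/\epsilon\rfloor$. Applying the definition of DP $s$ times allows $\kappa=1-e^{-1}$. This suffices because now $1/(q\epsilon^2)<20/\epsilon$. ∎

## IV. Conclusion

This paper studied how accurately a deterministically encoded count can be released when channel noise alone must make the channel output private. Over binary-input memoryless channels without feedback, unary codes are optimal for all priors and monotone losses. On symmetric channels, their performance under bounded losses is approached at every rate below capacity.

For any fixed input alphabet, the least mean absolute error on a large range has order $1/\epsilon^2$ as $\epsilon\to0$, compared with $1/\epsilon$ for injected noise. Feedback does not close this gap, whereas an alphabet with about $1/\epsilon$ letters and a suitable channel does. The exact optimum for $q\ge3$ at fixed $\epsilon$, and the leading constant with feedback, are not determined here.

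## Appendix A: Proof of Lemma 1

We use the decomposition of a zero-mean law into nested two-point laws studied by Pinelis [14], and include the argument.

For a zero-mean law $\nu$ on $[-1,1]$, let $W[\nu]$ be the channel whose output laws under inputs 0 and 1 are $(1-z)\nu(dz)$ and $(1+z)\nu(dz)$. Every binary-input channel $W$ is equivalent to one of these. Indeed, let $\mu$ be the average of its two output laws. Then $Z=dW(\cdot|1)/d\mu-1$ is a sufficient statistic, and we take $\nu$ to be its law under $\mu$.

Let $h=\int_{z>0}z\,\nu(dz)$. If $h=0$, the channel is useless and there is nothing to prove. Otherwise, $|z|\nu(dz)/h$ restricts to a probability measure on each of $(0,1]$ and $[-1,0)$. Let $u(\theta)$ and $w(\theta)$, $0<\theta<1$, be the quantile functions of $|z|$ under these two measures. Both are positive and nondecreasing, and
$$\nu=\nu(\{0\})\,\delta_0+h\int_0^1\Big(\frac{\delta_{u(\theta)}}{u(\theta)}+\frac{\delta_{-w(\theta)}}{w(\theta)}\Big)d\theta.$$

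Normalize the integrand to a probability measure $\nu_\theta$, and set $\nu_0=\delta_0$. Every $\nu_\theta$ has mean zero, and $\nu=\int\nu_\theta\,\pi(d\theta)$ for a probability measure $\pi$. Draw $\theta\sim\pi$ and transmit over $W^\theta\triangleq W[\nu_\theta]$. The joint output laws are $(1\mp z)\nu_\theta(dz)\pi(d\theta)$. Hence $z$ is sufficient, and this channel is equivalent to $W[\nu]$.

If $\theta<\theta'$, the support of $\nu_\theta$ lies between the two support points of $\nu_{\theta'}$. There is then a coupling of $Z\sim\nu_\theta$ and $Z'\sim\nu_{\theta'}$ with $\mathbb E[Z'|Z]=Z$. The conditional law of $Z$ given $Z'$ maps $(1\pm z')\nu_{\theta'}(dz')$ to $(1\pm z)\nu_\theta(dz)$. This is the required garbling.

## Appendix B: Proof of Lemma 2

The argument uses the single-crossing property of monotone losses, as in [15] and [2].

An optimal deterministic rule uses at most two estimates. If it uses only one, every mechanism can match it. So suppose it uses $j<j'$. Let $\phi(x)$ be the probability that it chooses $j'$ when the channel input is $x$, and name the inputs so that $\phi(1)\ge\phi(0)$. With $v_i\triangleq\ell(i,j)-\ell(i,j')$, its expected loss is
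$$\sum_ia_i\ell(i,j)-\sum_ia_iv_i\,\phi(b(i)). \tag{10}$$

Monotonicity gives $v_i\le0$ for $i\le(j+j')/2$ and $v_i\ge0$ for $i\ge(j+j')/2$. Choose $i^*\in\mathcal M$ with $v_i\le0$ for $i<i^*$ and $v_i\ge0$ for $i>i^*$. Let $I$ be the maximal interval containing $i^*$ on which $b$ is constant.

Define $b'$ to be 0 to the left of $I$, equal to $b$ on $I$, and 1 to the right of $I$. Then $v_i\phi(b'(i))\ge v_i\phi(b(i))$ for every $i$. By (10), $r(\mathbf a,W\circ b')\le r(\mathbf a,W\circ b)$.

If $b'$ is constant, it carries no information, and every $b^t$ is at least as good. Otherwise, $b'$ changes once, from 0 to 1, at an end of $I$. Since $I$ is maximal, $b$ makes the same change there. Thus $b'=b^t$ for some $t\in T(b)$.

## Appendix C: Proof of Lemma 3

Write $p=p_\epsilon$. Let $S_k$ be a random walk from zero with steps $-\epsilon$ and $+\epsilon$, taken with probabilities $1-p$ and $p$. Then $\mathbb Ee^{S_k}=1$. Let $L=\sum_{k\ge0}e^{S_k}$, and let $L'$ be an independent copy.

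In term $t$ of (7), factor out the law of all outputs other than output $t$, which is the same under counts $t-1$ and $t$. The two sums become independent partial sums of $L$ and $L'$, with $t$ and $m-t+1$ terms, multiplied by the two likelihoods of output $t$. Monotone convergence and averaging over $t$ give
$$\Delta(\epsilon)=\mathbb E\big[\min\{(1-p)L,pL'\}+\min\{pL,(1-p)L'\}\big].$$
This lies between $2p\,\mathbb E\min\{L,L'\}$ and $2(1-p)\,\mathbb E\min\{L,L'\}$.

For $\epsilon\le1$,
$$\mathbb Ee^{3S_1/4}=\frac{\cosh(\epsilon/4)}{\cosh(\epsilon/2)}\le e^{-\epsilon^2/17}.$$
Split $L$ into blocks of $N=\lceil\epsilon^{-2}\rceil$ terms. Block $j$ is $e^{S_{jN}}$ times an independent sum with mean $N$. Subadditivity and concavity of $x^{3/4}$ give, for integers $H\ge0$,
$$\mathbb E\Big(\epsilon^2\sum_{k\ge HN}e^{S_k}\Big)^{3/4}\le2^{3/4}\sum_{j\ge H}e^{-j/17}. \tag{11}$$

Since $\min\{L,L'\}^{3/2}\le(LL')^{3/4}$, the case $H=0$ bounds the moment of order $3/2$ of $\epsilon^2\min\{L,L'\}$, uniformly in $\epsilon$. This proves boundedness and uniform integrability.

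The steps of the walk have mean $-\epsilon\tanh(\epsilon/2)$ and variance $\epsilon^2(1+o(1))$. By the invariance principle, the process $S_{\lfloor u/\epsilon^2\rfloor}$ converges in law to $B_u-u/2$ on bounded intervals. Together with (11), this shows that $\epsilon^2L$ converges in law to $I_\infty$.

Dufresne's identity [16] states that $I_\infty$ has the law of $2/\xi$, where $\xi$ is exponential with mean one. Therefore
$$\mathbb E\min\{I_\infty,I'_\infty\}=\mathbb E\frac2{\max\{\xi,\xi'\}}=4\int_0^\infty\frac{e^{-x}-e^{-2x}}x\,dx=4\ln2.$$

## Appendix D: Proof of Lemma 4

All implied constants depend only on $q$ and $\rho$. Let $v_i=-a_i/A_-$ for $i<s$ and $v_i=a_i/A_+$ for $i\ge s$. Then $\sum_iv_i=0$ and $\sum_i|v_i|=2$. The sums $V_t\triangleq\sum_{i\ge t}v_i$ lie in $[0,1]$, increase up to $t=s$, and then decrease.

*Expansion of $J$.* Let $\omega=A_-^{-\rho}/(A_-^{-\rho}+A_+^{-\rho})$ and $\kappa=\frac{\rho+1}2\omega(1-\omega)$. For $x,y>-1$,
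$$\big(\omega(1+x)^{-\rho}+(1-\omega)(1+y)^{-\rho}\big)^{-1/\rho}=1+\omega x+(1-\omega)y-\kappa(y-x)^2+O(|x|^3+|y|^3).$$
For $|x|,|y|\le\frac12$, this is Taylor's theorem, uniformly in $\omega$. Elsewhere it holds because the left side lies between 0 and $1+\max\{x,y\}$.

For a mechanism $Q$, write $dQ_i/dQ_0=1+\zeta_i$, so that $\mathbb E_0\zeta_i=0$. Take $x$ and $y$ to be the $\mathbf a$-weighted averages of the $\zeta_i$ over $i<s$ and $i\ge s$. This gives
$$J(\mathbf a,Q)=\Psi(\mathbf a)\Big[1-\kappa\,\mathrm{Var}_0\Big(\sum_iv_i\zeta_i\Big)+O\big(\mathbb E_0\max_i|\zeta_i|^3\big)\Big]. \tag{12}$$

*Reduction to $q-1$ thresholds.* Form a multigraph on the letters used by $b$, in which edge $t$ joins $b(t-1)$ to $b(t)$ and has weight $V_t$. It is connected. Let $\mathcal T$ be a spanning tree of maximum weight, so $|\mathcal T|\le q-1$.

Let $\varphi_i$ be the log-likelihood ratio of $W(\cdot|b(i))$ to $W(\cdot|b(0))$, and let $z_t=\varphi_t-\varphi_{t-1}$. Note that $\varphi_i$ depends on $i$ only through the letter $b(i)$. Summation by parts gives
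$$\sum_iv_i\varphi_i=\sum_tV_tz_t=\int_0^1\sum_{t:V_t>u}z_t\,du.$$

For each $u$, the set $\{t:V_t>u\}$ is an interval. Its edges form a walk, and the inner sum is the difference of $\varphi$ between the end letters of this walk.

The tree path between these letters uses only edges of weight greater than $u$. Otherwise, we could remove a path edge of weight at most $u$ and reconnect the tree with a heavier edge of the walk. So the inner sum is a signed sum of distinct $z_t$ with $t\in\mathcal T$ and $V_t>u$. Integrating over $u$ gives constants $c_t$ such that
$$\sum_iv_i\varphi_i=\sum_{t\in\mathcal T}c_tz_t,\qquad|c_t|\le V_t. \tag{13}$$

*Comparison of variances.* Let $\bar\epsilon=\max_{t\in\mathcal T}\epsilon_t$, or zero if $\mathcal T$ is empty. An interval containing a log-likelihood ratio must contain zero. Hence $|z_t|\le2\epsilon_t$, and $\mathrm{Var}_0(z_t)\le\epsilon_t^2$ by the length of that interval. Since $\mathcal T$ spans the letters, $|\varphi_i|\le2q\bar\epsilon$.

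For $Q=W\circ b$, it follows that $\zeta_i=\varphi_i+O(\bar\epsilon^2)$. By (13) and the Cauchy–Schwarz inequality,
$$\mathrm{Var}_0\Big(\sum_iv_i\zeta_i\Big)\le(q-1)\sum_{t\in\mathcal T}V_t^2\epsilon_t^2+O(\bar\epsilon^3)=\sum_{t\in\mathcal T}V_t^2\sigma_t^2+O(\bar\epsilon^3).$$

Now let $Q'$ keep only the outputs indexed by $\mathcal T$ from the Gaussian unary mechanism. For $Q'$,
$$\mathrm{Cov}_0(\zeta_i,\zeta_{i'})=\exp\Big(\sum_{t\in\mathcal T,\ t\le\min\{i,i'\}}\sigma_t^2\Big)-1.$$
The variance in (12) therefore equals $\sum_{t\in\mathcal T}V_t^2\sigma_t^2+O(\bar\epsilon^4)$.

For both mechanisms, there are at most $q$ distinct variables among the $\zeta_i$, and the remainder in (12) is $O(\bar\epsilon^3)$. Thus
$$J(\mathbf a,W\circ b)\ge J(\mathbf a,Q')-O\big(\Psi(\mathbf a)\bar\epsilon^3\big).$$
The lemma follows because $Q'$ is a garbling of the full Gaussian unary mechanism, $\Psi(\mathbf a)\le\sum_ia_i$, and $\bar\epsilon^3\le\sum_t\epsilon_t^3$.

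## Appendix E: Proof of Lemma 5

Relabel the counts so that $i=0$. All the $P_u$ are mutually absolutely continuous, and the statements below hold almost surely. Given the first $k-1$ outputs, let $w_u$ be the density of output $k$ under count $u$.

For fixed $t$, let $X_k$ be the likelihood ratio of count $t$ to count $t-1$ on the first $k$ outputs, with $X_0=1$. A prefix of the output is also $\epsilon$-DP, so $e^{-\epsilon}\le X_k\le e^\epsilon$. Hence $w_t/w_{t-1}=X_k/X_{k-1}$ lies in $[e^{-2\epsilon},e^{2\epsilon}]$.

As the count runs from $u$ to $v$, the input in use $k$ traces a walk on at most $q$ letters. Erasing its loops leaves at most $q-1$ of its steps. This has two consequences. First, for all counts $u$ and $v$,
$$w_u/w_v\le e^{2(q-1)\epsilon}\le\kappa\triangleq e^{0.1}.$$
Second, the Hilbert space distance defined by $\delta_k(u,v)^2\triangleq\int(w_u-w_v)^2/w_0$ satisfies
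$$\delta_k(0,u)^2\le(q-1)\sum_{t=1}^u\delta_k(t-1,t)^2.$$

Put $A_u\triangleq\mathbb E_0\sum_k\delta_k(0,u)^2$ and $F_t\triangleq\mathbb E_0\sum_k\delta_k(t-1,t)^2$. These are finite, and
$$A_u\le(q-1)\sum_{t=1}^uF_t. \tag{14}$$

We next bound $F_t$. Since $\int(w_t-w_{t-1})=0$,
$$\big|\mathbb E_0[X_k-X_{k-1}\mid\text{past}]\big|=X_{k-1}\Big|\int\frac{(w_0-w_{t-1})(w_t-w_{t-1})}{w_{t-1}}\Big|\le e^\epsilon\kappa\,\delta_k(0,t-1)\,\delta_k(t-1,t).$$
Moreover,
$$\mathbb E_0[(X_k-X_{k-1})^2\mid\text{past}]=X_{k-1}^2\int\frac{w_0(w_t-w_{t-1})^2}{w_{t-1}^2}\ge e^{-2\epsilon}\kappa^{-2}\,\delta_k(t-1,t)^2.$$

Let $h=e^\epsilon-1\le1.026\epsilon$, so that $|X_k-1|\le h$. Take expectations in the identity
$$(X_n-1)^2=\sum_k\big[2(X_{k-1}-1)(X_k-X_{k-1})+(X_k-X_{k-1})^2\big].$$
The two bounds above and the Cauchy–Schwarz inequality give
$$h^2\ge e^{-0.3}F_t-2he^{0.15}\sqrt{A_{t-1}F_t}.$$

If $A_{t-1}\le\frac12$, then $x=\sqrt{F_t}/h$ satisfies $0.74x^2\le1+1.65x$. This forces $x\le2.75$, and so $F_t\le8\epsilon^2$. Starting from $A_0=0$, induction with (14) now gives
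$$A_u\le8(q-1)\epsilon^2u\le\tfrac12\qquad\text{for all }u\le s.$$

Finally, $w_s/w_0\ge1/\kappa>\frac12$, and $-\ln(1+y)\le-y+y^2$ for $y\ge-\frac12$. Thus $D(w_0\|w_s)\le\delta_k(0,s)^2$ in every use. The chain rule gives $D(P_0\|P_s)\le A_s$, as required.
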